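# Calibration of the Kriging Variance for Fixed Functions under the Matérn Covariance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Kriging variance measures the actual average squared error for a fixed function. The setting is noisy Matérn Kriging at independent random locations with a continuous positive density on a Lipschitz domain in $\mathbb R^d$. The range and the smoothness $\nu$ are fixed, and the smoothing parameter is fitted, away from interpolation, by maximum likelihood or generalized cross-validation. The function need only be bounded, nonzero and of some positive Sobolev smoothness. We show that the ratio of reported to actual error is determined by the local slope of the learning curve. This gives necessary and sufficient conditions for the ratio to have a positive limit and for it to stay away from zero. It also gives the exact worst-case fraction of sample sizes, on a logarithmic scale, at which inflated Kriging intervals cover across the function.

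## 1 Introduction

A spatial analysis usually produces two maps, an estimated surface and its standard error. Kriging derives the second map by averaging over realizations of a random field, although the surface of interest is one fixed function. Furrer, Nychka and Piret proposed an equivalent kernel framework that places the bias and variance for a fixed function next to the geostatistical mean squared error. They work in one dimension with a deterministic smoothing parameter. We take up the question behind their comparison: once the parameters have been fitted, does the Kriging variance describe the error made for the function at hand?

The observations are

$$y_i=g(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

at locations in $D\subset\mathbb R^d$. Let $k$ be a Matérn covariance with smoothness $\nu>0$, and let $[\cdot,\cdot]$ be the inner product of its reproducing kernel Hilbert space $\mathcal H$ on $D$. The Kriging estimator $\hat g$ minimizes

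$$\frac1n\sum_{i=1}^n\big(y_i-u(x_i)\big)^2+\lambda[u,u]. \tag{1}$$

Its fitted values are $A\mathbf y$, where $A=\mathbf K(\mathbf K+n\lambda I)^{-1}$ and $\mathbf K=(k(x_i,x_j))$. With an estimate $\hat\sigma^2$ of the error variance, the Kriging variance reported at $x_i$ is $\hat\sigma^2A_{ii}$. We study

$$\rho_n=\frac{\hat\sigma^2\operatorname{tr}A/n}{\mathrm{ASE}_n},\qquad \mathrm{ASE}_n=\frac1n\sum_{i=1}^n\big(\hat g(x_i)-g(x_i)\big)^2, \tag{2}$$

when $\lambda$ is chosen by maximum likelihood (ML) or generalized cross-validation (GCV).

For smoothing splines, Wahba (1983) conjectured that this ratio is asymptotically a constant near one. This was her explanation for the good coverage of Bayesian intervals "across the function". Nychka (1988, 1990) developed the argument and proved a version for very smooth functions of one variable, with the constant $32/27$ for cubic splines.

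Our main contribution is a description of $\rho_n$ that needs no self-similarity or tail condition on $g$. Here is the result for ML. Write $m=\nu+d/2$, let $F$ be the distribution of the locations, and put $B_1(\lambda)=\min_u\{\int(g-u)^2dF+\lambda[u,u]\}$.

**Theorem 1.1.** *Let the locations and errors be independent samples as in Assumption 2.1. Let $g\ne0$ be bounded and belong to a Sobolev space of positive order, and choose $\lambda$ by ML as in Definition 2.5. Then*

$$\frac1{\log n}\sum_{N=2}^n\frac1N\,\frac{2\nu\rho_N}{2\nu\rho_N+d}\;-\;\frac{\log(1/\mathrm{ASE}_n)}{\log n}\;\longrightarrow\;0$$

*in probability. Moreover, $\rho_n$ converges in probability to a positive constant if and only if $B_1$ is regularly varying at zero with a positive index. If that index is $\beta/m$, the limit is $\beta/\nu$.*

Thus, when the limit exists, the reported variance is off by the ratio of the true smoothness, capped at $m$, to the assumed smoothness. When it does not exist, the first identity still restricts how often Kriging can be overconfident. The reason is that the error falls only at sample sizes where the reported variance is a substantial part of it. Section 3 gives the corresponding results for GCV and the consequences for coverage.

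The closest earlier results are sufficient conditions for the coverage of inflated credible sets. Szabó, van der Vaart and van Zanten (2015) introduced the polished tail condition and showed that functions with gaps in their spectrum can defeat empirical Bayes sets. Sniekers and van der Vaart (2015) treated Gaussian process regression with likelihood-based and risk-based selection; see also Belitser (2017) and Rousseau and Szabó (2020). In our setting we obtain a condition that is also necessary, and a sharp guarantee for functions that violate it.

Several ingredients are borrowed. Wahba (1985) and Stein (1993) compared the two selectors for splines under specific assumptions on the spectrum of $g$. Our treatment of the noise follows Li (1986). Reading the error from a derivative in the sample size parallels the information–estimation identity of Guo, Shamai and Verdú (2005). Bounding average coverage through the second moment of the bias is an idea of Armstrong, Kolesár and Plagborg-Møller (2022).

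## 2 Equivalent Kernels and Smoothing Parameter Selection

This section defines the two selectors and the deterministic criteria that approximate them.

**Assumption 2.1** (Sampling)**.** *$D$ is the closure of a bounded Lipschitz domain. The $x_i$ are independent with distribution $F$, whose density $f$ is continuous and positive on $D$. The errors are independent and identically distributed, independent of the locations, with mean zero, variance $\sigma^2>0$ and a finite fourth moment. The covariance $k$ has Fourier transform $S(\omega)\propto(\alpha^2+|\omega|^2)^{-m}$ with $\alpha,\nu>0$ fixed.*

Then $\mathcal H=H^m(D)$ with an equivalent norm. Put $\gamma=d/(2m)$, so that $1-\gamma=\nu/m$. The norms of $L^2(F)$ and of $L^2(F_n)$, where $F_n$ is the empirical distribution, are $\|\cdot\|$ and $\|\cdot\|_n$.

Let $s_1\ge s_2\ge\dots>0$ and $e_j$ be the eigenvalues and the complete orthonormal eigenfunctions of $k$ in $L^2(F)$. Write $g=\sum\theta_je_j$ and $a_j=a_j(\lambda)=s_j/(s_j+\lambda)$.

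**Definition 2.2** (Equivalent kernel)**.** *$G_\lambda(x,x')=\sum a_je_j(x)e_j(x')$ is the reproducing kernel of $\mathcal H$ under $\|u\|_\lambda^2=\|u\|^2+\lambda[u,u]$.*

The exact weight function $w$ is the reproducing kernel under $\|u\|_{\lambda,n}^2=\|u\|_n^2+\lambda[u,u]$, and $A_{ij}=w(x_i,x_j)/n$.

**Lemma 2.3.** *Uniformly in $x\in D$ and $\lambda\le1$ we have $G_\lambda(x,x)\asymp\lambda^{-\gamma}$. Let $q=f^{\gamma-1}/\int_Df^\gamma$. There is $c_0>0$ such that, as $\lambda\to0$, $G_\lambda(x,x)\sim c_0q(x)\lambda^{-\gamma}$ at interior points, and*

$$\sum a_j\sim c_0\lambda^{-\gamma},\qquad \sum a_j^2\sim(1-\gamma)c_0\lambda^{-\gamma},\qquad \sum\log(1+s_j/\lambda)\sim\gamma^{-1}c_0\lambda^{-\gamma}. \tag{3}$$

Proof: We have $G_\lambda(x,x)=\sup_u u(x)^2/\|u\|_\lambda^2$. The upper bound follows from the interpolation inequality $\|u\|_\infty\le C\|u\|^{1-\gamma}\|u\|_{H^m}^\gamma$. The lower bound follows by testing with a bump of width $\lambda^{1/(2m)}$.

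Pauwels, Bach and Vert (2018, Corollary 1) prove that for a Matérn kernel and a bounded density, $G_\lambda(x,x)\sim C\lambda^{-\gamma}f(x)^{\gamma-1}$ wherever $f$ is continuous and positive, with $C$ depending only on the kernel. Dominated convergence gives the first relation in (3). This relation may be differentiated, because $\sum a_j$ is convex in $\lambda$. Since $-\lambda\partial_\lambda a_j=a_j-a_j^2$, the second relation follows. The third follows from $\log(1+s_j/\lambda)=\int_\lambda^\infty a_j(t)\,dt/t$. □

One consequence that we use repeatedly is

$$\sum_{s_j\le t}s_je_j(x)^2\le2tG_t(x,x)\le Ct^{1-\gamma},\qquad t\le1. \tag{4}$$

**Definition 2.4** (Smoothness)**.** *Let $B_p(\lambda)=\sum(1-a_j)^p\theta_j^2$. For $p=1,2$ and $0<\beta\le pm$, the class $\mathcal G_p(\beta,M)$ consists of the functions with*

$$\|g\|_\infty\le M,\qquad\|g\|\ge1/M,\qquad B_p(\lambda)\le M\lambda^{\beta/m}\ \text{ for }\lambda\le1.$$

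This $B_1$ agrees with the one in Section 1, and $B_2$ is the squared bias of the equivalent kernel. We have $B_2\le B_1\le\|g\|B_2^{1/2}$. Extension to $\mathbb R^d$ and the Fourier transform give

$$B_1(\lambda)\le C\lambda^{\beta/m}\|g\|^2_{H^\beta(D)},\qquad0<\beta\le m. \tag{5}$$

**We assume throughout that $g\in\mathcal G_2(\beta_0,M)$ for some $\beta_0>0$ and $M$.** By (5), this includes every function in Theorem 1.1.

**Definition 2.5** (Selectors)**.** *Let $\Lambda_n=[(n^{-1}\log^2n)^{1/\gamma},1]$. The ML choice ($p=1$) and the GCV choice ($p=2$) are measurable minimizers $\hat\lambda$ over $\Lambda_n$ of*

$$V_1(\lambda)=\frac{\mathbf y^T(I-A)\mathbf y/n}{\det(I-A)^{1/n}}\qquad\text{and}\qquad V_2(\lambda)=\frac{|(I-A)\mathbf y|^2/n}{(1-\operatorname{tr}A/n)^2}.$$

*The corresponding $\hat\sigma^2$ are $\mathbf y^T(I-A)\mathbf y/n$ and $|(I-A)\mathbf y|^2/\operatorname{tr}(I-A)$.*

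Minimizing $V_1$ maximizes the Gaussian likelihood over the sill and the nugget. The range $\Lambda_n$ allows up to order $n/\log^2n$ degrees of freedom.

**Definition 2.6** (Learning curve)**.** *For real $n>0$ let $v(\lambda)=\sigma^2c_0\lambda^{-\gamma}/n$. With $c_1=(1-\gamma)/\gamma$ and $c_2=1-\gamma$, put*

$$R_p(\lambda)=B_p(\lambda)+c_pv(\lambda),\qquad R_p^*(n)=\inf_{\lambda>0}R_p(\lambda).$$

*On logarithmic axes the curve and its slope are*

$$\ell(u)=-\log R_p^*(e^u),\qquad\Delta_h(u)=\frac{\ell(u+h)-\ell(u)}h.$$

Since $R_p^*$ is nonincreasing and $nR_p^*(n)$ is nondecreasing, $0\le\Delta_h\le1$. Finally, let $r(\beta)=2\beta/(2\beta+d)$, and convert $\rho_n$ to a rate exponent by

$$r_n=\Psi_p(\rho_n),\qquad\Psi_1(\rho)=\frac{2\nu\rho}{2\nu\rho+d},\qquad\Psi_2(\rho)=\min\Big\{\frac{\nu\rho}m,1\Big\}.$$

## 3 Theorems

All results hold under the assumptions of Section 2, for $p=1$ and for $p=2$.

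**Theorem 3.1** (Approximation)**.** *Uniformly in $\lambda\in\Lambda_n$,*

$$\mathrm{ASE}_n(\lambda)=R_2(\lambda)(1+o_P(1)),\qquad V_p(\lambda)-|\boldsymbol\epsilon|^2/n=R_p(\lambda)(1+o_P(1)).$$

Proof: See Section 4.1.

**Theorem 3.2** (Slope Law)**.** *For each $h>0$, with probability tending to one,*

$$\Delta_h(\log n-h)-h\le r_n\le\min\{\Delta_h(\log n),\,r(pm)\}+h. \tag{6}$$

*Furthermore,*

$$\frac1{\log n}\sum_{N=2}^n\frac{r_N}N-\frac{\log(1/\mathrm{ASE}_n)}{\log n}\to0\quad\text{in probability.} \tag{7}$$

*Both statements are uniform over $\mathcal G_2(\beta_0,M)$.*

Proof: See Section 4.2.

**Theorem 3.3** (Convergence)**.** *The ratio $\rho_n$ converges in probability to a positive constant if and only if, for some $\beta\in(0,pm]$,*

$$B_p(t\lambda)/B_p(\lambda)\to t^{\beta/m}\quad\text{as }\lambda\to0,\text{ for all }t>0. \tag{8}$$

*The limit is then*

$$\frac\beta\nu\quad\text{for ML},\qquad\frac\beta\nu\cdot\frac{2\nu+d}{2\beta+d}\quad\text{for GCV}.$$

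*In that case let $\mathrm{df}_n=\operatorname{tr}A(\hat\lambda)$ be computed from the first $n$ observations, and put $\tilde r=1-\log_2(\mathrm{df}_n/\mathrm{df}_{\lfloor n/2\rfloor})$. The statistic $\hat\sigma^2\mathrm{df}_n/(n\Psi_p^{-1}(\tilde r))$, which does not involve $\beta$, equals $\mathrm{ASE}_n(1+o_P(1))$.*

Proof: See Section 4.3.

Theorem 1.1 follows from Theorems 3.2 and 3.3. For both selectors the limit equals one exactly when $\beta=\nu$. The constant $32/27$ is the GCV limit at $d=1$, $m=2$ and the extreme value $\beta=2m$.

**Proposition 3.4** (Examples)**.** *Condition (8) holds in the following cases.*

1. *For $p=1$, with $\beta=m$, for every nonzero $g\in\mathcal H$.*
2. *For $p=1,2$, for almost every realization of a mean zero Gaussian Matérn field of smoothness $\beta<m$.*
3. *For $p=1,2$, with $\beta=1/2$, if $F$ is uniform and $g$ is the indicator of a closed ball in the interior of $D$.*

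Proof: See Appendix A.

**Theorem 3.5** (Bounded Overconfidence)**.** *The following are equivalent.*

1. *$1/\rho_n=O_P(1)$.*
2. *For some $L$, $\Pr(\mathrm{ASE}_n\le L\hat\sigma^2\operatorname{tr}A/n)\to1$.*
3. *For some $C$ and all small $\lambda$,*
$$\sum_{s_j\le\lambda}\theta_j^2\le C\sum_{s_j>\lambda}(\lambda/s_j)^p\theta_j^2. \tag{9}$$

Proof: See Section 4.3.

The polished tail condition requires $\sum_{j\ge J}\theta_j^2\le L_0\sum_{J\le j\le KJ}\theta_j^2$ for large $J$. It implies (9), because $s_j\asymp j^{-1/\gamma}$ by (3) and Karamata's Tauberian theorem.

We next consider coverage across the function. Let $\mathrm{CP}_n(z)$ be the fraction of the indices $i$ for which $|\hat g(x_i)-g(x_i)|\le z\hat\sigma A_{ii}^{1/2}$.

**Theorem 3.6** (Coverage)**.** *Assume Gaussian errors and fix $z>0$. With $Z$ standard normal, let*

$$\pi(t)=\Pr\big(|Z+t|>z\sqrt{m/\nu}\big),\qquad\kappa=\sup_{t\ne0}\frac{\pi(t)-\pi(0)}{t^2}.$$

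*Then*

$$1-\mathrm{CP}_n(z)\le\pi(0)+\frac\kappa{\min q}\Big(\frac m{\nu\rho_n}-1\Big)+o_P(1).$$

Proof: See Section 4.4.

For a uniform design $q=1$. If also (8) holds with $\beta\ge\nu$, the limiting bound is at most $\pi(0)+\kappa d/(2\nu)$ for both selectors. Evaluating $\kappa$ numerically, uninflated 95% intervals then cover asymptotically at least 94% of the locations when $d=1$ and $\nu=3/2$. They cover at least 92% when $d=2$ and $\nu=1$.

The last theorem requires neither (8) nor (9).

**Theorem 3.7** (Worst Case)**.** *Let $0<\beta\le pm$. For all sufficiently large $M$,*

$$\lim_{z\to\infty}\ \liminf_{n\to\infty}\ \inf_{g\in\mathcal G_p(\beta,M)}\ \frac1{\log n}\sum_{N=2}^n\frac{\mathcal E[\mathrm{CP}_N(z)]}N=\frac{r(\beta)}{r(pm)}.$$

*If $\beta<pm$, the class contains a continuous function for which $\rho_n\to0$ and $\mathrm{CP}_n(z)\to0$ in probability, for every $z$, along a set of sample sizes of upper logarithmic density at least $1-r(\beta)/r(pm)$.*

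Proof: See Section 4.5.

For ML and $\beta=\nu$ the fraction is $1-\gamma^2$, which is $15/16$ when $d=1$ and $\nu=3/2$. For GCV and $m<\beta<2m$, the function constructed in the proof lies in $\mathcal H$. Hence the assertion that $\rho_n$ has a positive limit for every nonzero $g\in\mathcal H$ is false for GCV. By Proposition 3.4 it is true for ML.

## 4 Technical Part

In Sections 4.1 and 4.2 all bounds depend on $g$ only through $\beta_0$ and $M$. We write $\mathbf g=(g(x_i))$. Note that $R_2\le R_1$, and that $B_p(\lambda)\ge c\lambda^2$ for $\lambda\le1$.

### 4.1 Proof of the Approximation Theorem 3.1

**Step 1: the design.** Put $\lambda'=(n^{-1}\log^{3/2}n)^{1/\gamma}$ and

$$\delta_n=\sup_u\frac{\big|\|u\|_n^2-\|u\|^2\big|}{\|u\|_{\lambda'}^2}.$$

This is the norm of $n^{-1}\sum(X_i-\mathcal EX_i)$, where $X_i=G_{\lambda'}(\cdot,x_i)\otimes G_{\lambda'}(\cdot,x_i)$. By Lemma 2.3, $\|X_i\|\le W=Cn/\log^{3/2}n$. Also $\mathcal EX_i^2\preceq W\mathcal EX_i$, and $\mathcal EX_i$ has eigenvalues $a_j(\lambda')$.

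We use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1). If $Y$ is a sum of independent centered Hermitian matrices of norm at most $L$ and $\mathcal EY^2\preceq V$, then

$$\Pr(\|Y\|\ge\eta)\le8\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\eta^2/2}{\|V\|+L\eta/3}\Big)\quad\text{for }\eta\ge\|V\|^{1/2}+L/3.$$

Apply it on the span of $e_1,\dots,e_J$ and let $J\to\infty$. For fixed $\eta\in(0,1)$ and large $n$ this gives $\Pr(\delta_n>\eta)\le Cn\exp(-c\eta^2\log^{3/2}n)$. Hence $\delta_n=o_P(1)$, and we work on the event $\delta_n\le1/4$.

For $\lambda\ge\lambda'$ the norms $\|\cdot\|_{\lambda,n}$ and $\|\cdot\|_\lambda$ agree up to a factor $1+O(\delta_n)$. Therefore

$$nA_{ii}=(1+O(\delta_n))\,G_\lambda(x_i,x_i). \tag{10}$$

Let $\hat s_j$ be the eigenvalues of $\mathbf K/n$, extended by zeros. They are the eigenvalues of the form $\|u\|_n^2$ on $\mathcal H$, so the min–max principle gives $|\hat s_j-s_j|\le\delta_n(s_j+\lambda')$. Ky Fan's principle and (4) give

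$$\sum_{s_j\le\lambda'}\hat s_j\le\sum_{s_j\le\lambda'}s_j\|e_j\|_n^2\le C\lambda'^{\,1-\gamma}.$$

Let $\varphi(s)$ be one of $s/(1+s)$, $s^2/(1+s)^2$ and $\log(1+s)$. Each is increasing, satisfies $\varphi(s)\le s$, and has $\varphi(Ks)\le K^2\varphi(s)$ for $K\ge1$. Splitting the sums at $s_j=\lambda'$ yields

$$\Big|\sum\varphi(\hat s_j/\lambda)-\sum\varphi(s_j/\lambda)\Big|\le C\lambda^{-\gamma}\big\{\delta_n+(\lambda'/\lambda)^{1-\gamma}\big\}=o_P(\lambda^{-\gamma}) \tag{11}$$

uniformly on $\Lambda_n$. Use (3) for small $\lambda$, and $1/n=o(B_2(\lambda))$ for $\lambda$ bounded away from zero. Up to uniform errors $o_P(R_2)$, we find that

$$\frac{\sigma^2}n\operatorname{tr}A=v,\qquad\frac{\sigma^2}n\operatorname{tr}A^2=(1-\gamma)v,\qquad-\frac{\sigma^2}n\log\det(I-A)=\frac v\gamma. \tag{12}$$

All three left sides are $O(v)$, and $v\to0$ uniformly on $\Lambda_n$.

**Step 2: the bias.** Put $\hat B_p=\mathbf g^T(I-A)^p\mathbf g/n$. We show that, uniformly on $\Lambda_n$,

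$$\hat B_p=B_p+o_P(R_p). \tag{13}$$

Let $g_\lambda=\sum a_j\theta_je_j$ and $b_\lambda=g-g_\lambda$. Then $\|b_\lambda\|^2=B_2$ and $\int b_\lambda u\,dF=\lambda[g_\lambda,u]$ for $u\in\mathcal H$. Choose $0<\vartheta<\gamma$ with $\vartheta\le\beta_0/m$. Since $0\le a_j(\lambda/2)-a_j(\lambda)\le a_j(1-a_j)$, the Cauchy–Schwarz inequality gives

$$|g_{\lambda/2}(x)-g_\lambda(x)|^2\le G_\lambda(x,x)B_2(\lambda)\le C\lambda^{\vartheta-\gamma}.$$

For $\lambda\in[1/2,1]$ we have $\|g_\lambda\|_\infty\le C\|g\|$. Summing over dyadic scales therefore gives $\|b_\lambda\|_\infty^2\le C\lambda^{\vartheta-\gamma}$.

Write the minimizer of (1) for noise-free data as $g_\lambda+h_\lambda$. Its normal equations read

$$\langle h_\lambda,u\rangle_{\lambda,n}=\int b_\lambda u\,d(F_n-F).$$

Let $Z_\lambda$ be the norm of the functional on the right with respect to $\|\cdot\|_\lambda$. Then

$$\|h_\lambda\|_{\lambda,n}\le2Z_\lambda,\qquad\mathcal EZ_\lambda^2\le\frac1n\int b_\lambda(x)^2G_\lambda(x,x)\,dF\le\frac{C\lambda^{-\gamma}}nB_2. \tag{14}$$

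With $Y_\lambda=\int b_\lambda^2\,d(F_n-F)$ we have

$$\hat B_2=\|b_\lambda-h_\lambda\|_n^2,\qquad\hat B_1=B_1+Y_\lambda-\|h_\lambda\|_{\lambda,n}^2.$$

The second identity holds because $\hat B_1$ is the minimum of the noise-free criterion. Moreover,

$$\frac{\mathcal EY_\lambda^2}{R_2^2}\le\frac{\|b_\lambda\|_\infty^2}{nR_2}\le C\min\Big\{\lambda^\vartheta,\frac{\lambda^{\vartheta-\gamma-2}}n\Big\}.$$

Fix $K>1$ and sum over the grid $\{K^{-j}\}\cap\Lambda_n$. The sum of the last bound tends to zero by dominated convergence, and the sum of $\mathcal EZ_\lambda^2/R_2$ is $O(\log^{-2}n)$. This proves (13) on the grid. Between adjacent grid points, each of $B_p$, $\hat B_p$ and $R_p$ changes by a factor of at most $K^2$. Letting $K\downarrow1$ proves (13).

**Step 3: the noise.** Condition on a design with $\hat B_2\le2R_2$ and $\operatorname{tr}A\le C\lambda^{-\gamma}$ on $\Lambda_n$. Let $X(\lambda)$ be any of

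$$n^{-1}\mathbf g^T(I-A)^j\boldsymbol\epsilon,\qquad n^{-1}\big(\boldsymbol\epsilon^TA^j\boldsymbol\epsilon-\sigma^2\operatorname{tr}A^j\big),\qquad j=1,2.$$

We have $\lambda\partial_\lambda A=-A(I-A)$, and $\operatorname{Var}(\boldsymbol\epsilon^TQ\boldsymbol\epsilon)\le C\operatorname{tr}Q^2$ for symmetric $Q$. So $X$ and $\lambda X'$ both have second moments at most $CR_2/n$.

On a dyadic interval at $\lambda$, the one-dimensional Sobolev inequality in $\log\lambda$ now gives

$$\mathcal E\sup(X/R_2)^2\le\frac C{nR_2(\lambda)}\le C\min\{\lambda^\gamma,(n\lambda^2)^{-1}\}.$$

The sum over the dyadic intervals tends to zero. Thus $X=o_P(R_2)$ uniformly.

**Step 4: the criteria.** Expanding the quadratic forms and using (12), (13) and Step 3 gives

$$\begin{aligned}
\mathrm{ASE}_n(\lambda)&=B_2+(1-\gamma)v+o_P(R_2),\\
\mathbf y^T(I-A)\mathbf y/n&=|\boldsymbol\epsilon|^2/n+B_1-v+o_P(R_1),\\
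|(I-A)\mathbf y|^2/n&=|\boldsymbol\epsilon|^2/n+B_2-2v+(1-\gamma)v+o_P(R_2).
\end{aligned} \tag{15}$$

By (12),

$$\det(I-A)^{-1/n}=1+\frac v{\gamma\sigma^2}+o_P(R_2),\qquad(1-\operatorname{tr}A/n)^{-2}=1+\frac{2v}{\sigma^2}+o_P(R_2).$$

Multiply out, and use $|\boldsymbol\epsilon|^2/n\to\sigma^2$ and $v\to0$. □

### 4.2 Proof of the Slope Law

The standing assumption gives $R_p^*(n)=O(n^{-c})$ for some $c>0$. For large $n$ the infimum defining $R_p^*$ is therefore attained in $\Lambda_n$, and Theorem 3.1 yields

$$R_p(\hat\lambda)=R_p^*(n)(1+o_P(1)). \tag{16}$$

In particular $\hat\lambda\to0$ in probability. By (15), $\hat\sigma^2\to\sigma^2$. By (11) and (3), $\sigma^2\operatorname{tr}A(\hat\lambda)/n=v(\hat\lambda)(1+o_P(1))$. Hence

$$\rho_n=\frac{v(\hat\lambda)}{R_2(\hat\lambda)}(1+o_P(1)). \tag{17}$$

The function $R_p$ can have several minimizers, so we use only the near-minimality (16). As a function of $\log\lambda$, each summand of $R_p$ has first and second derivatives bounded by a constant times itself. Thus $\log R_p$ has a bounded second derivative, and its first derivative is small wherever it is near its minimum. At $\hat\lambda$ this says

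$$p(B_p-B_{p+1})-\gamma c_pv=o_P(R_p). \tag{18}$$

Let $\hat r=c_pv(\hat\lambda)/R_p(\hat\lambda)$. By (18), $\gamma\hat r\le p(1-\hat r)+o_P(1)$. That is,

$$\hat r\le\frac p{p+\gamma}+o_P(1)=r(pm)+o_P(1).$$

For $p=2$, (17) gives $r_n=\hat r+o_P(1)$ directly. For $p=1$ we have $\gamma c_1=1-\gamma$, so (18) reads

$$R_2=B_1+o_P(R_1)=(1-\hat r+o_P(1))R_1.$$

Then $c_1\rho_n=\hat r/(1-\hat r)+o_P(1)$, and $c_1=2\nu/d$. In both cases,

$$r_n=\hat r+o_P(1),\qquad\mathrm{ASE}_n\asymp R_2(\hat\lambda)\asymp R_p^*(n), \tag{19}$$

where the last comparisons hold with probability tending to one.

Now keep $\lambda=\hat\lambda$ fixed and replace $n$ by $ne^h$, for any real $h$. This multiplies $R_p$ by $1-\hat r+\hat re^{-h}$, which is at most $\exp(-\hat rh+h^2/8)$ by Hoeffding's lemma. It follows that

$$\ell(\log n+h)-\ell(\log n)\ge\hat rh-\frac{h^2}8-\log\frac{R_p(\hat\lambda)}{R_p^*(n)}. \tag{20}$$

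This inequality is deterministic and holds for any $\lambda$ in place of $\hat\lambda$. Applying it with $h$ and $-h$, and using (16) and (19), proves (6).

For fixed $h$, the function $\Delta_h$ is bounded and Lipschitz. Comparison with an integral gives

$$\sum_{N=2}^n\frac{\Delta_h(\log N)}N=\ell(\log n)+O(1),$$

and the same holds with $\Delta_h(\log N-h)$. Since $0\le r_N\le1$, the indices at which (6) fails contribute $o(\log n)$ in expectation to the weighted sum. Letting $h\downarrow0$ after $n\to\infty$, we obtain

$$\mathcal E\Big|\sum_{N=2}^n\frac{r_N}N-\ell(\log n)\Big|=o(\log n). \tag{21}$$

Together with (19) this proves (7). □

### 4.3 Proof of the Characterization Theorems 3.3 and 3.5

Proof of Theorem 3.3:

We first show that $r_n\to r$ in probability if and only if $R_p^*$ is regularly varying with index $-r$. Regular variation means $\Delta_h(u)\to r$ for all $h$, and then (6) gives $r_n\to r$.

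Conversely, let $r_n\to r$. The two sides of (6) and the Lipschitz property give $\limsup_{u\to\infty}|\Delta_h(u)-r|\le h$. For fixed $t$, the slope $\Delta_t$ is an average of $J$ translates of $\Delta_{t/J}$. Letting $J\to\infty$ gives $\Delta_t(u)\to r$.

Suppose now that (8) holds, and define $\lambda^\circ=\lambda^\circ(n)$ by $B_p(\lambda^\circ)=c_pv(\lambda^\circ)$. At sample size $sn$,

$$R_p(t\lambda^\circ)/B_p(\lambda^\circ)\to t^{\beta/m}+t^{-\gamma}/s$$

locally uniformly in $t$. Monotonicity of the two terms of $R_p$ confines the minimizing $t$ to a compact subset of $(0,\infty)$. The minimum of the limit is proportional to $s^{-r(\beta)}$. Hence $r_n\to r(\beta)$, and inverting $\Psi_p$ gives the stated limits.

Suppose instead that $\rho_n$ has a positive limit. Then $R_p^*$ is regularly varying with index $-r$, where $0<r\le r(pm)<1$. For real $n$ let $\lambda(n)$ minimize $R_p$. By (20), $c_pv/R_p\to r$ at $\lambda(n)$. Therefore

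$$B_p(\lambda(n))\sim(1-r)R_p^*(n),\qquad\lambda(n)\sim C\{nR_p^*(n)\}^{-1/\gamma}.$$

The last expression is continuous in $n$ and tends to zero, so it takes every small value. Also $B_p$ preserves asymptotic equivalence of its arguments. Multiplying $n$ by $s$ multiplies $\lambda(n)$ asymptotically by $s^{-(1-r)/\gamma}$ and $B_p(\lambda(n))$ by $s^{-r}$. This is (8) with $\beta/m=\gamma r/(1-r)$.

Finally, by (16) and (19), $\sigma^2\mathrm{df}_n=(r/c_p)\,nR_p^*(n)(1+o_P(1))$. So $\mathrm{df}_n/\mathrm{df}_{\lfloor n/2\rfloor}\to2^{1-r}$ and $\tilde r\to r$, which proves the last assertion. □

Proof of Theorem 3.5:

Assume (9). The terms with $s_j>\lambda$ then carry a fixed fraction of $B_p(\lambda)$, and they have $a_j>1/2$. Hence $B_p-B_{p+1}\ge cB_p$ for small $\lambda$. By (18), $\gamma\hat r\ge pc(1-\hat r)-o_P(1)$, which gives statement 2. Statement 2 implies statement 1.

Assume statement 1. For some $h>0$ we have $\Pr(r_n\ge3h)\ge1/2$ for large $n$. By (6), $\Delta_h(u)\ge h$ for large $u$. So there is $s>1$ with $R_p^*(sn)\le R_p^*(n)/4$ for all large real $n$.

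Given a small $\lambda$, choose $n$ so that $c_pv(\lambda)=B_p(\lambda)$. Then $R_p^*(sn)\le B_p(\lambda)/2$. A minimizer $\tilde\lambda$ at sample size $sn$ thus satisfies both $B_p(\tilde\lambda)\le B_p(\lambda)/2$ and $\tilde\lambda\ge\lambda/K$, where $K=s^{1/\gamma}$. With $t=\lambda/(10K)$ we obtain

$$\frac34\sum_{s_j\le t}\theta_j^2\le B_p(\lambda/K)\le\frac12B_p(\lambda)\le\frac12\sum_{s_j\le t}\theta_j^2+\frac12\sum_{s_j>t}(\lambda/s_j)^p\theta_j^2.$$

Rearranging gives (9) at $t$. □

### 4.4 Proof of the Coverage Theorem 3.6

Let $\tau(\lambda)=B_2/((1-\gamma)v)$. By (17), $m/(\nu\rho_n)=(1+\tau(\hat\lambda))(1+o_P(1))$. The assertion is trivial when $\tau(\hat\lambda)>2\min q/\kappa$. Otherwise (19) places $\hat\lambda$, outside an event of vanishing probability, in

$$I_n=\{\lambda\in\Lambda_n:\ \tau(\lambda)\le2\min q/\kappa,\ \ C^{-1}\le v(\lambda)/R_p^*(n)\le C\}.$$

This is a deterministic interval of bounded logarithmic length that tends to zero.

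First take deterministic $\lambda\in I_n$. By (10), Lemma 2.3 and dominated convergence,

$$\frac1n\sum_i\big|\sigma^2A_{ii}/v-q(x_i)\big|=o_P(1). \tag{22}$$

Monotonicity in $\lambda$ makes (22) uniform on $I_n$. Taylor's formula applied to the eigenvalues gives, for $h>0$,

$$A_{ii}-(A^2)_{ii}=\frac{A_{ii}(\lambda)-A_{ii}(\lambda e^h)}h+O(hA_{ii}).$$

Apply (22) at $\lambda$ and $\lambda e^h$, and let $h\downarrow0$. This gives

$$\frac1n\sum_i\big|\sigma^2(A^2)_{ii}/v-(1-\gamma)q(x_i)\big|=o_P(1).$$

Put $U_i=(\hat g(x_i)-g(x_i))/\{(1-\gamma)q(x_i)v\}^{1/2}$. Given the design, the $U_i$ are normal, and their variances tend to one in average absolute deviation. By (13), their means $\mu_i$ satisfy $n^{-1}\sum\mu_i^2\le\tau/\min q+o_P(1)$.

Let $\chi=z\sqrt{m/\nu}$. For small $\eta>0$ choose a Lipschitz function $\varphi$ between the indicators of $\{|t|>\chi-\eta\}$ and $\{|t|>\chi-2\eta\}$. The conditional mean of $\Phi(\lambda)=n^{-1}\sum\varphi(U_i)$ is at most

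$$\frac1n\sum\pi(\mu_i)+2\eta+o_P(1)\le\pi(0)+\frac{\kappa\,\tau(\lambda)}{\min q}+2\eta+o_P(1). \tag{23}$$

By the Gaussian Poincaré inequality, its conditional variance is $O(1/(nv))=O(\lambda^\gamma)$. So $\Phi(\lambda)$ itself obeys the bound (23).

Uniformly on $I_n$, Steps 2 and 3 of Section 4.1 give $|A(I-A)\mathbf y|^2/n=O_P(v)$ and $\mathrm{ASE}_n(\lambda)=O_P(v)$. Hence $\Phi$ has an $O_P(1)$ Lipschitz constant in $\log\lambda$. The function $\tau$ is also Lipschitz there. A finite grid therefore extends the bound to $\hat\lambda$.

By (22) and $\hat\sigma^2\to\sigma^2$, all but $o_P(n)$ of the uncovered indices have $|U_i|>\chi-\eta$. Thus $1-\mathrm{CP}_n(z)\le\Phi(\hat\lambda)+o_P(1)$. Let $\eta\downarrow0$. □

### 4.5 Proof of the Worst Case Theorem 3.7

**The lower bound.** On $\mathcal G_p(\beta,M)$ we have $R_p^*(n)\le Cn^{-r(\beta)}$. By (21), the logarithmic average of $\mathcal Er_N$ is at least $r(\beta)-o(1)$. For $\eta>0$, (6) gives

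$$\mathcal Er_N\le\eta+r(pm)\Pr(r_N>\eta)+o(1).$$

By (10) and Lemma 2.3, $\min_iA_{ii}\ge c\operatorname{tr}A/N$ with probability tending to one. Markov's inequality then gives $1-\mathrm{CP}_N(z)\le C/(z^2\rho_N)$. So for large $z$ the lower limit in the theorem is at least

$$\frac{r(\beta)-\eta}{r(pm)}\Big(1-\frac C{z^2\Psi_p^{-1}(\eta)}\Big).$$

All estimates used here are uniform over the class. Let $z\to\infty$ and then $\eta\downarrow0$. This also settles the case $\beta=pm$.

**A function with gaps.** Let $\vartheta=\beta/m<p$. The use of spectral gaps follows Szabó, van der Vaart and van Zanten (2015). We need, in addition, that each block of frequencies is spread over all of $D$.

Put $\Sigma_t(x)=\sum_{s_j>t}e_j(x)^2$. Then $\Sigma_t\le2G_t(x,x)$, and (4) gives $\Sigma_t\ge G_{Kt}(x,x)-CK^{-1}t^{-\gamma}$. Taking $K$ large shows that $\Sigma_t\asymp t^{-\gamma}$ for small $t$. After enlarging $K$, we also have $\Sigma_t-\Sigma_{Kt}\asymp t^{-\gamma}$ uniformly on $D$.

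With independent standard normal $\zeta_j$, the field $t^{\gamma/2}\sum_{t<s_j\le Kt}\zeta_je_j$ has variance bounded above and below. For fixed $Q\ge2$, some realization $\xi_t$ therefore satisfies

$$\int\big(|\xi_t|^Q+|\xi_t|^{-1/2}\big)\,dF\le C_Q. \tag{24}$$

This forces $\|\xi_t\|\asymp1$, and we rescale so that $\|\xi_t\|=1$.

Now $[\xi_t,\xi_t]\le1/t$, so $\xi_t$ is Hölder continuous with a fixed exponent and constant $Ct^{-1/2}$. It stays within $1$ of its extreme value on a set of measure at least $ct^{C'}$, where $C'$ does not depend on $Q$. For $Q$ large, (24) then gives $\|\xi_t\|_\infty\le Ct^{-\vartheta/4}$.

Take $t_1$ small and $t_{l+1}=\exp(-1/t_l)$. Put $E_l=t_l^\vartheta$ and

$$g=e_1+\sum_{l\ge1}\psi_l,\qquad\psi_l=E_l^{1/2}\xi_{t_l}.$$

The series converges uniformly, and its terms use disjoint sets of eigenfunctions. Moreover,

$$B_p(\lambda)\le C\lambda^p+\sum_lt_l^\vartheta\min\{1,(\lambda/t_l)^p\}\le C\lambda^\vartheta.$$

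Thus $g\in\mathcal G_p(\beta,M)$ for large $M$. If $\vartheta>1$, then $g\in\mathcal H$.

**Failure of coverage.** Let $T_l=\log(1/t_l)=1/t_{l-1}$. Let $l\to\infty$ with

$$n_l^-=(T_l^3/E_l)^{1/r(pm)}\ \le\ n\ \le\ t_l^{-\vartheta-\gamma}/T_l=n_l^+.$$

At $\lambda^*=n^{-1/(p+\gamma)}$, the variance term and the blocks before the $l$th contribute at most $CT_l^pn^{-r(pm)}=o(E_l)$ to $R_p$. The later blocks also contribute $o(E_l)$. By (16), $R_p\le(1+o_P(1))E_l$ at both $\lambda^*$ and $\hat\lambda$.

At either value, $v\le CE_l$ and $n\le n_l^+$ imply $\lambda/t_l\to\infty$. The $l$th block alone then contributes $(1-o_P(1))E_l$ to $B_2\le B_p$. Consequently, at both values,

$$v=o_P(E_l),\qquad B_2=(1+o_P(1))E_l,\qquad\|b_\lambda-\psi_l\|^2=o_P(E_l). \tag{25}$$

In particular $\rho_n\to0$ by (17).

The matrices $I-A(\lambda)$ commute and increase with $\lambda$. With (13) this gives

$$n^{-1}\big|(A(\hat\lambda)-A(\lambda^*))\mathbf g\big|^2\le\big|\hat B_2(\hat\lambda)-\hat B_2(\lambda^*)\big|=o_P(E_l).$$

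At the deterministic value $\lambda^*$, the noise-free residual is $b_{\lambda^*}-h_{\lambda^*}$. By (14), (25) and Markov's inequality, it differs from $\psi_l$ by $o_P(E_l^{1/2})$ in $\|\cdot\|_n$. Step 3 of Section 4.1 gives $|A(\hat\lambda)\boldsymbol\epsilon|^2/n=o_P(E_l)$. Altogether,

$$\|\hat g-g+\psi_l\|_n=o_P(E_l^{1/2}).$$

By (10) and (25), the largest half-width of the intervals is $o_P(E_l^{1/2})$. By (24), the expected fraction of locations with $|\psi_l(x_i)|\le\eta E_l^{1/2}$ is at most $C\eta^{1/2}$. Hence $\mathrm{CP}_n(z)\to0$ in probability for every $z$, uniformly over $n\in[n_l^-,n_l^+]$. Finally,

$$\frac{\log n_l^-}{\log n_l^+}\to\frac\vartheta{(\vartheta+\gamma)\,r(pm)}=\frac{r(\beta)}{r(pm)}.$$

Taking logarithmic averages up to $n_l^+$ proves the upper bound and the density statement. □

## 5 Extensions/Discussion

- **Choice of selector.** For $\beta\le m$, the guaranteed fraction in Theorem 3.7 is larger for ML than for GCV. GCV can exploit smoothness up to $2m$, which also lets it overlook a rough component over a longer range of sample sizes.
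- **Scope.** The results concern errors and coverage averaged over the locations, and make no claim at an individual point. We have not treated an estimated range or smoothness, an unknown trend, or deterministic designs.

## A Fourier Analysis

We use the unitary Fourier transform $\mathcal F$, with $S$ normalized so that $[u,u]=\int|\mathcal Fu|^2/S$ on $\mathbb R^d$. Extend $f$ by zero. Then $B_1(\lambda)$ is the minimum over $H^m(\mathbb R^d)$ of $J(u)=\int(g-u)^2f+\lambda[u,u]$.

**Lemma A.1.** *Let $g=\sum g_l$ be a finite sum, where $g_l\in L^2$ has compact support in an open set $O_l\subset D$ and the $O_l$ are disjoint. Let $f\ge0$ be bounded and equal to a constant $f_l>0$ on $O_l$. For fixed supports,*

$$B_1(\lambda)=\sum_l\int\frac{f_l\lambda}{f_lS+\lambda}|\mathcal Fg_l|^2\,d\omega+O(\lambda\|g\|^2). \tag{26}$$

Proof: Let $u_l$ be obtained from $g_l$ by the multiplier $f_lS/(f_lS+\lambda)$. Then $\lambda[u_l,\varphi]=f_l\int(g_l-u_l)\varphi$ for all $\varphi$.

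Derivatives of order $j\ge1$ of the multiplier are $O(\lambda(1+|\omega|)^{2m-j})$. By Parseval's theorem with $j$ large, its kernel has $L^2$ norm $O(\lambda)$ outside any fixed ball about the origin. Hence $\|u_l\|_{L^2(O_l^c)}\le C\lambda\|g\|$.

For $u=\sum u_l$ it follows that

$$\int f(g-u)\varphi-\lambda[u,\varphi]=\int\zeta\varphi,\qquad\zeta=\sum_l(f_l-f)u_l,\qquad\|\zeta\|_{L^2}\le C\lambda\|g\|.$$

So $0\le J(u)-\min J\le C\|\zeta\|_{L^2}^2/\lambda\le C\lambda\|g\|^2$. Also $J(u)=\int f(g-u)g-\int\zeta u$, which equals the right side of (26). □

Proof of Proposition 3.4:

The function $B_1$ is concave and $B_2=B_1-\lambda B_1'$. Thus $B_1\sim C\lambda^{\beta/m}$ with $\beta<m$ implies $B_2\sim(1-\beta/m)B_1$, and it suffices to treat $B_1$.

1. By monotone convergence, $B_1(\lambda)/\lambda\to\sum\theta_j^2/s_j=[g,g]$.

2. The field has continuous paths and a spectral density asymptotic to a multiple of $|\omega|^{-2\beta-d}$. For $\chi\in C_c^\infty(\mathbb R^d)$, convolution with the rapidly decreasing $|\mathcal F\chi|^2$ gives $\mathcal E|\mathcal F(\chi g)(\omega)|^2\sim C\|\chi\|_{L^2}^2|\omega|^{-2\beta-d}$. For $g_l=\chi g$, rescaling $\omega$ shows that the integral in (26) has expectation asymptotic to $C'f_l^{1-\beta/m}\|\chi\|_{L^2}^2\lambda^{\beta/m}$.

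   Given $\eta>0$, write $1=\chi_0+\sum_{l\ge1}\chi_l$ on $D$ with finitely many smooth, compactly supported $0\le\chi_l\le1$. Choose them so that $\|\chi_0\|_{L^2}\le\eta$ and the others are supported in disjoint open cubes in $D$ on which $f$ varies by at most $\eta$. Replacing $f$ by constants on these cubes changes $B_1$ by a factor $1+O(\eta)$.

   The value of $B_1$ for $\chi_0g$ is at most the integral in (26) with $f_l=\max f$. Since $B_1^{1/2}$ is a seminorm in $g$, applying Lemma A.1 and letting $\eta\downarrow0$ gives
   $$\mathcal EB_1(\lambda)\sim C'\lambda^{\beta/m}\int_Df^{1-\beta/m}.$$

   Next, $B_1(\lambda)$ is a nonnegative Gaussian quadratic form. Its variance is at most twice its mean times its supremum over the unit ball of the reproducing kernel space $H^{\beta+d/2}(D)$ of the field. By (5), that supremum is $O(\lambda^{\min\{1,(\beta+d/2)/m\}})$. Hence $\operatorname{Var}B_1/(\mathcal EB_1)^2=O(\lambda^c)$ for some $c>0$. The Borel–Cantelli lemma on geometric grids and monotonicity give $B_1\sim\mathcal EB_1$ almost surely.

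3. For a ball of radius $\varrho$, Bessel asymptotics give
   $$|\mathcal Fg(\omega)|^2=C|\omega|^{-d-1}\cos^2\big(\varrho|\omega|-(d+1)\pi/4\big)+O(|\omega|^{-d-2}).$$
   Insert this in (26), rescale $\omega$ and apply the Riemann–Lebesgue lemma. Since $m>1/2$, we obtain $B_1\sim C\lambda^{1/(2m)}$. □

## References

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90, 2567–2602.

Belitser, E. (2017). On coverage and local radial rates of credible sets. *Ann. Statist.* 45, 1124–1151.

Furrer, E. M., Nychka, D. W. and Piret, C. An asymptotic framework for Kriging under the Matérn covariance model. Manuscript, National Center for Atmospheric Research.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 1261–1282.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1101–1112.

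Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83, 1134–1143.

Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. *Ann. Statist.* 18, 415–428.

Pauwels, E., Bach, F. and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. *Advances in Neural Information Processing Systems* 31. arXiv:1805.07943.

Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* 48, 2155–2179.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* 9, 2475–2527.

Stein, M. L. (1993). Spline smoothing with an estimated order parameter. *Ann. Statist.* 21, 1522–1544.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 1391–1428.

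Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. B* 45, 133–150.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.* 13, 1378–1402.
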